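# Cross-Entropy Induces Linear Representations When the Discarded Features Are Weak

Claude

*Autonomous unpublished manuscript*

## Abstract

If a narrow hidden state may be any function of the features, does cross-entropy make it a linear one? Lee (2026) identifies the subspace retained by a width-$k$ bottleneck, but takes the hidden state to be linear from the outset. We remove this assumption in the large-vocabulary limit of Lee's Gaussian benchmark, optimizing over all measurable encoders, unembeddings and output biases. The relevant quantity is the first discarded singular value $s_{k+1}$ of the normalized interaction-to-logit operator. If it is below an inverse polynomial in $k$, the top-$k$ linear code is an exact global minimizer, unique under any spectral gap. The retained features may be arbitrarily strong and the discarded ones arbitrarily many. At width one, among students with finite moments, no smallness condition is needed. At every width $k\ge2$, however, all linear encoders are suboptimal once $s_{k+1}$ exceeds an absolute constant. Two hidden coordinates then suffice for excess risk $O(m\log m)$ on $m$ features of any strength.

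## 1. Introduction

Lee [1] explains linear readability through the whitened interaction-to-logit operator $T=C\Sigma^{1/2}$. For bounded logits, the excess cross-entropy of a rank-$k$ student is comparable to its error in approximating $T$. For orthogonal features, this suggests keeping the $k$ features with the largest commonness-times-usefulness scores.

The students in that analysis are linear in the features by definition. The theory therefore says which linear representation is preferred, and leaves open whether a linear representation is preferred at all. A nonlinear encoder could use its $k$ coordinates to carry more than $k$ features. Does cross-entropy reward this, or does it reward keeping $k$ features intact and ignoring the others?

Identifiability theorems give linearity when the student is wide enough to match the teacher [2, 3]. Below that width, Zhou and Klindt [3] find that the optimum for a finite label set is generically nonlinear. Appendix A discusses these and other results.

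We show that both behaviors occur for Gaussian features and a large Gaussian vocabulary. When each discarded feature is weak, the spectral rule of [1] is exactly optimal among all nonlinear students, even if the discarded features together carry most of the information. When one discarded feature is strong and $k\ge2$, a space-filling code does better. The linear code remains locally stable throughout, so this failure cannot be detected by perturbing it.

## 2. Mathematical setup

Take the teacher logits $C\phi\in\mathbb R^n$ of [1], with $\phi\sim N(0,\Sigma)$ in $\mathbb R^m$. Write the thin singular value decomposition as
$$T=\sqrt n\,USV^\top,\qquad S=\operatorname{Diag}(s_1,\dots,s_m),\qquad s_1\ge\dots\ge s_m\ge0 .$$
Let $Z=V^\top\Sigma^{-1/2}\phi$, and let $t_j$ be the $j$-th row of $\sqrt n\,U$. Then $Z$ has the standard Gaussian law $\gamma$, and token $j$ has logit $\langle SZ,t_j\rangle$.

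In the orthogonal Gaussian benchmark of [1], the numbers $ns_r^2$ are the product scores $\nu_r\|c_r\|^2$, and $U$ is an orthonormalized centered Gaussian matrix. The empirical law of the $t_j$ thus tends to $\gamma$ as $n\to\infty$. Holding $m$ and $S$ fixed gives the limiting teacher
$$p(dy\mid z)\propto e^{\langle Sz,y\rangle}\gamma(dy),\qquad\text{that is,}\qquad Y\mid Z\sim N(SZ,I_m).$$

Fix $1\le k<m$. A *width-$k$ student* is any conditional law
$$q(dy\mid z)\propto e^{\langle h(z),u(y)\rangle+b(y)}\gamma(dy)$$
with Borel encoder $h:\mathbb R^m\to\mathbb R^k$, unembedding $u:\mathbb R^m\to\mathbb R^k$ and bias $b:\mathbb R^m\to\mathbb R$. It has *finite moments* if $h(Z),u(Y)\in L^2$ and $b(Y)\in L^1$. Its excess cross-entropy is
$$\Delta(q)=\mathbb E\,\mathrm{KL}\big(p(\cdot\mid Z)\,\|\,q(\cdot\mid Z)\big).$$

The *spectral student* $q_k$ is the conditional law of $Y$ given $Z_1,\dots,Z_k$. It has $h=(s_iz_i)_{i\le k}$, $u=(y_i)_{i\le k}$, a quadratic bias, and excess risk
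$$\Delta_{\rm lin}=\frac12\sum_{i>k}\log(1+s_i^2).$$
No affine encoder does better. Such an encoder sees only $\Pi Z$ for a projector $\Pi$ of rank at most $k$, so Weyl's inequalities give
$$\Delta(q)\ge I(Y;Z\mid\Pi Z)=\tfrac12\log\det(I+S^2-S\Pi S)\ge\Delta_{\rm lin}.\tag{1}$$

The bias is an addition to the model of [1], and a top-$k$ rule uniform in $m$ needs it. Without a bias, truncating $T$ costs $\frac12\sum_{i>k}s_i^2$. Spending one coordinate on a constant instead costs $\frac12\sum_{i\ge k}\log(1+s_i^2)$, which is smaller when $S=\sigma I$ and $m$ is large.

## 3. Spectral theory for unrestricted encoders

**Theorem 3.1 (Exact linearity).** *There are absolute constants $c_0,C_0>0$ such that, if*
$$s_{k+1}<c_0k^{-C_0},$$
*then every width-$k$ student satisfies $\Delta(q)\ge\Delta_{\rm lin}$. If also $s_k>s_{k+1}$, equality forces $q=q_k$. In that case $h$ and $u$ are almost everywhere invertible affine functions of $(z_1,\dots,z_k)$ and $(y_1,\dots,y_k)$, respectively.*

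A proof is given in Appendices B, D and E. There is no condition on $m$ or $s_1$, and the gap may be arbitrarily small. Under that gap, linear probes read the top $k$ whitened features from any optimal hidden state with $R^2=1$, and the hidden state is independent of the remaining features. If all singular values are equal, positive and below the threshold, every minimizer is still a linear projection (Proposition E.2).

**Theorem 3.2 (Width one).** *For $k=1$, both conclusions of Theorem 3.1 hold for every $S$ among students with finite moments.*

A proof is given in Appendix C. One more hidden coordinate changes the answer.

**Theorem 3.3 (Nonlinear codes for strong features).** *There is an absolute constant $C_1$ such that, for every $k\ge2$ and every $S$, some width-$k$ student with finite moments satisfies*
$$\Delta(q)\le\min\Big\{\Delta_{\rm lin}-\tfrac12\log(1+s_{k+1}^2)+C_1,\ \ C_1m\log\frac{2m}{k}\Big\}.\tag{2}$$
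*In particular, no affine encoder is optimal when $s_{k+1}\ge e^{C_1}$.*

The second bound is independent of $S$, whereas $\Delta_{\rm lin}$ is unbounded. In the construction (Appendix F), the hidden state specifies a position along a space-filling ordering of the tokens, together with a temperature. The temperature rises where the ordering separates neighboring tokens.

**Proposition 3.4 (Local stability at every strength).** *Assume $s_k>s_{k+1}$ and fix bounded Borel maps $f,g:\mathbb R^m\to\mathbb R^k$. Add $tf$ and $tg$ to the encoder and unembedding of $q_k$. For all sufficiently small $|t|$, the resulting student satisfies $\Delta\ge\Delta_{\rm lin}$ for every integrable bias.*

A proof is given in Appendix G.

## 4. Finite vocabularies

For each $n$, let the tokens be distinct points $t_1,\dots,t_n$ with empirical law $\mu_n$ and teacher logits $\langle SZ,t_j\rangle$. Assume
$$\mu_n\to\gamma\ \text{weakly},\qquad\sup_n\int e^{\kappa|t|^2}d\mu_n<\infty\ \text{ for some }\kappa>0.\tag{3}$$
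By the strong law of large numbers, this holds almost surely for the random output directions of [1]. Let $\Delta_n^*$ be the infimal excess risk over all width-$k$ students on these tokens, and $\Delta_n^{\rm aff}$ the infimum over those with affine encoders.

**Theorem 4.1 (Large-vocabulary limit).** *Under (3), $\Delta_n^{\rm aff}\to\Delta_{\rm lin}$. If $s_{k+1}<c_0k^{-C_0}$, then also $\Delta_n^*\to\Delta_{\rm lin}$. For $k\ge2$ and every $S$, $\limsup_n\Delta_n^*$ is at most the right side of (2).*

A proof is given in Appendix H. The benefit of a nonlinear encoder therefore vanishes with vocabulary size when the discarded features are weak. For $k\ge2$, it persists when one of them is strong.

## 5. Conclusion

In this model, linearity follows from the cross-entropy objective when the first discarded singular value is small. For $k\ge2$ it fails when that value is large, so linearity is not an unconditional consequence of the objective.

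We do not determine the optimum between the two thresholds, or whether the threshold in Theorem 3.1 must depend on $k$. The results concern Gaussian teachers and population risk, and do not describe training dynamics.

## A. Extended related work

**Identifiability.** The linearity results of [2, 3] use an exact match between predictive distributions. Our students cannot match the teacher unless $s_{k+1}=0$. The generic nonlinearity theorem of [3] concerns a fixed finite label set. Theorem 4.1 is compatible with it, and addresses how much that nonlinearity is worth as the label set grows.

**Gaussian dimension reduction.** Optimization over linear encoders leads to low-rank approximation and canonical correlations [1, 4, 5], and (1) belongs to this theory. The Gaussian information bottleneck [6] permits arbitrary encoders, but constrains information rather than width. Gulati et al. [7] observe that a bilinear critic needs an extra coordinate to fit a Gaussian pair exactly.

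**Nonlinear competitors.** Hermite expansions settle quadratic alignment objectives, as in [8]. However, a rank-$k$ maximal-correlation objective prefers $z_1^2-1$ to $z_k$ when the first feature is sufficiently strong, which Theorem 3.1 rules out for cross-entropy. Optimizing the bias leads to entropic transport between the laws of $h$ and $u$. The Gaussian extremal inequality of [9] treats that transport problem for equal marginals, whereas our two maps are unrelated. Width two is known to suffice for matching the most likely token [10]. Theorem 3.3 controls the full KL divergence.

**Borrowed techniques.** Dimension-reducing curves go back to Shannon [11]. We use Morton's digit-interleaving order on a randomly shifted dyadic grid, the shift being as in [12]. Other ingredients are Dudley's chaining, truncated likelihood ratios [13], maximum-volume bases [14], and expansion around the nearest member of a family of optimizers [15].

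**Position of this work.** To our knowledge, Theorems 3.1 and 3.2 are the first exact global optimality results for a linear code in an undercomplete Gaussian softmax model whose encoder and unembedding vary freely and separately.

## B. Reduction to equal singular values

Call $\sigma>0$ *good* if every width-$k$ student of the teacher $S=\sigma I_m$ satisfies $\Delta\ge\Delta_{\rm lin}$.

**Lemma B.1 (Reduction).** *If a good $\sigma$ lies in $[s_{k+1},s_k]$, then $\Delta(q)\ge\Delta_{\rm lin}$ for every student of $S$. If also $\sigma>s_{k+1}$, the equality statement of Theorem 3.1 holds. The lemma remains true when all students are required to have finite moments.*

*Proof.* Let $X,W,\Xi$ be independent with law $\gamma$, and put $\widetilde Y=\sigma X+\Xi$. Write $\rho(s)=s/\sqrt{1+s^2}$ and $\tau_i=\rho(s_i)/\rho(\sigma)$. Define
$$
\begin{aligned}
s_iZ_i&=\sigma X_i+\sqrt{s_i^2-\sigma^2}\,W_i,& Y_i&=\widetilde Y_i+\sqrt{s_i^2-\sigma^2}\,W_i&&(i\le k),\\
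Z_i&=\tau_iX_i+\sqrt{1-\tau_i^2}\,W_i,& Y_i&=\sqrt{\tfrac{1+s_i^2}{1+\sigma^2}}\ \widetilde Y_i&&(i>k).
\end{aligned}
$$
Comparing covariances shows that $(Z,Y)$ follows the teacher $S$.

Given $W=w$, $Z$ is a function of $X$ and $Y$ is an invertible affine function of $\widetilde Y$. Thus $q$ induces a width-$k$ student $q^w$ of the teacher $\sigma I$, and $q_k$ induces its spectral student. Likelihood ratios are unchanged, so
$$\Delta^S(q)-\Delta^S_{\rm lin}=\mathbb E_W\big[\Delta^{\sigma I}(q^W)-\Delta^{\sigma I}_{\rm lin}\big]\ge0.$$

Suppose equality holds and $\sigma>s_{k+1}$. Obtain $W'$ by resampling $W_{>k}$, and let $Z'$ be the corresponding context. Almost surely $q^W$ and $q^{W'}$ are both optimal, and they share an unembedding and a bias. Averaging their encoders gives their normalized geometric mean. Its excess risk is the optimal value plus $\mathbb E_X\log\int\sqrt{q^Wq^{W'}}$, which is negative unless the two students agree.

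Hence $q(\cdot\mid Z)=q(\cdot\mid Z')$ almost surely. Since $\tau_i<1$ for $i>k$, the vector $(Z_{\le k},Z_{>k},Z'_{>k})$ has a positive density. So $q$ depends only on $z_{\le k}$. Then $\Delta(q)-\Delta_{\rm lin}=\mathbb E\,\mathrm{KL}(q_k\|q)$, and $q=q_k$.

It follows that $\langle h(z),u(y)\rangle-\sum_{i\le k}s_iz_iy_i$ is almost everywhere a function of $z$ plus a function of $y$. Taking differences at $k+1$ generic values of $y$ gives $A_1h(z)=A_2z_{\le k}+\mathrm{const}$, with $k\times k$ matrices and $A_2$ invertible. Thus $A_1$ is invertible too. The argument for $u$ is symmetric. Finite moments are preserved by averaging encoders and, for almost every $w$, by conditioning. $\square$

**Notation for $S=\sigma I$.** Rescale the token variable to have law $\gamma$, and call the context $x$. The teacher's joint law $P$ is then that of a standard Gaussian pair with coordinatewise correlation $\rho=\rho(\sigma)$. Let $P_0=\gamma\otimes\gamma$, with expectation $\mathbb E_0$ and $L^r$ norm $\|\cdot\|_r$. A student has joint density $e^L$ relative to $P_0$, where
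$$L(x,y)=\langle h(x),u(y)\rangle+a_0(x)+b_0(y),\qquad\mathbb E_0e^L=1.$$
We call terms depending only on $x$ or only on $y$ *separable*. With $I_k=-\frac k2\log(1-\rho^2)$, we have
$$\Delta(q)-\Delta_{\rm lin}=I_k-\mathbb E_PL.\tag{4}$$

## C. Width one

Borell's theorem [16] states that for $\rho\ge0$, among Borel sets $A,B$ of prescribed Gaussian measures, $P(A\times B)$ is maximized by half-spaces with the same normal.

*Proof of Theorem 3.2.* By Lemma B.1, it suffices to show that every $\sigma$ is good. We may assume $\Delta(q)<\infty$. The moment assumptions then make all three terms of $L$ integrable.

Let $(\xi,\zeta)$ be a scalar standard Gaussian pair with correlation $\rho$. Choose nondecreasing $h^*,u^*$ so that $h^*(\xi)$ and $u^*(\zeta)$ have the laws of $h(x)$ and $u(y)$. Apply Borell's theorem inside Hoeffding's identity
$$\operatorname{Cov}_P(h,u)=\iint\big[P(h>s,u>t)-P(h>s)P(u>t)\big]\,ds\,dt.$$
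This gives $\mathbb E_P[hu]\le\mathbb E[h^*(\xi)u^*(\zeta)]$.

Given $(\xi,\zeta)$, independently sample $x$ from $\gamma$ conditioned on $h(x)=h^*(\xi)$, and $y$ from $\gamma$ conditioned on $u(y)=u^*(\zeta)$. The resulting law $\pi$ has both marginals equal to $\gamma$. Data processing gives $\mathrm{KL}(\pi\|P_0)\le I(\xi;\zeta)=I_1$. By the Donsker–Varadhan inequality,
$$\mathbb E_PL\le\mathbb E_\pi L\le\mathrm{KL}(\pi\|P_0)+\log\mathbb E_0e^L\le I_1.$$
Now use (4). $\square$

## D. Preliminary lemmas

Let $\mathsf U_\rho f(x)=\mathbb E_P[f(y)\mid x]$. This operator multiplies Hermite polynomials of degree $j$ by $\rho^j$. We use three published results.

- **Hypercontractivity** [17]. If $1<r\le r'$ and $\rho^2\le(r-1)/(r'-1)$, then $\|\mathsf U_\rho f\|_{r'}\le\|f\|_r$.
- **Packing** [18]. Under any probability measure, a class of sets of VC dimension $d$ has an $L^1$ $\epsilon$-net of size at most $e(d+1)(2e/\epsilon)^d$, for $0<\epsilon\le1$.
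- **VC dimension** [19]. A class defined by a fixed Boolean combination of $s$ polynomial inequalities of degree at most $D$, with $\ell$ real parameters, has VC dimension at most $2\ell\log_2(8eDs)$.

For $1<r\le2\le r'$, put $\tau=\rho\sqrt{(r'-1)/(r-1)}$. If $\tau\le1$, the factorization $\mathsf U_\rho=\mathsf U_{(r'-1)^{-1/2}}\mathsf U_\tau\mathsf U_{(r-1)^{1/2}}$ gives
$$\|\mathsf U_\rho f-\mathbb Ef\|_{r'}\le\tau\|f\|_r.\tag{5}$$

For a subspace $H\subset\mathbb R^m$, split $x=(\xi,x')$ and $y=(\zeta,y')$ along $H\oplus H^\perp$. Let $Q_H$ be the law under which $(\xi,\zeta)$ has its law under $P$, and $x',y'$ are standard Gaussians independent of each other and of $(\xi,\zeta)$.

Say that a Borel kernel $K$ has *complexity at most $d$* if the sets $\{y:\pm K(x,y)>t\}$, for $x\in\mathbb R^m$ and $t>0$, form a class of VC dimension at most $d$. The next lemma makes our estimates independent of $m$.

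**Lemma D.1 (Comparison for simple kernels).** *For each $r>1$ there is $C_r$ such that, if $d\ge1$, $C_r\rho\sqrt d\le1$, and $K\in L^r(Q_H)$ has complexity at most $d$, then*
$$|\mathbb E_PK-\mathbb E_{Q_H}K|\le C_r\rho\sqrt d\,\|K\|_{L^r(Q_H)}.$$

*Proof.* Conditioning on $(\xi,\zeta)$ and applying Jensen's inequality reduces the claim to $H=\{0\}$, where $Q_H=P_0$. Fix $\epsilon\in(0,\frac12)$ with $r(1-\epsilon)>1$. Let $E=\{\pm K>t\}$ have sections $E_x$, and put $v=P_0(E)$.

For each $j\ge1$, take a $2^{-j}$-net for these sections that contains $\emptyset$ and has size at most $2^{d(j+5)}$. For $j\ge0$, set $E_{x,j}=\emptyset$ if $\gamma(E_x)\le2^{-j}$. Otherwise let $E_{x,j}$ be the first net element within $2^{-j}$ of $E_x$. In particular, $E_{x,0}=\emptyset$.

The increment $f_j(x,\cdot)=\mathbf1_{E_{x,j}}-\mathbf1_{E_{x,j-1}}$ vanishes unless $\gamma(E_x)>2^{-j}$, an event of probability at most $\min(1,2^jv)$. As $x$ varies, it ranges over at most $2^{2d(j+5)}$ functions, each bounded by $1$ and of $L^1$ norm at most $3\cdot2^{-j}$.

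Apply (5) with exponents $(1-\epsilon/4)^{-1}$ and $r'=8d/\epsilon$. Taking the maximum over this finite family and using Hölder's inequality,
$$
\begin{aligned}
|(\mathbb E_P-\mathbb E_0)f_j|&\le\min(1,2^jv)^{1-1/r'}\,\big\|\max_f|\mathsf U_\rho f-\mathbb Ef|\big\|_{r'}\\
&\le(2^jv)^{1-\epsilon}\,2^{\epsilon(j+5)/4}\,C_\epsilon\rho\sqrt d\,2^{-j(1-\epsilon/4)}
\le C'_\epsilon\rho\sqrt d\,v^{1-\epsilon}2^{-j\epsilon/2}.
\end{aligned}
$$
The approximating sets converge to $E$ in $P_0$-measure, and hence in $P$-measure because $P\ll P_0$. Summing over $j$ bounds $|P(E)-P_0(E)|$ by $C''_\epsilon\rho\sqrt d\,v^{1-\epsilon}$. Finally, integrate over $t$ using $v\le\min\{1,(\|K\|_r/t)^r\}$. $\square$

**Lemma D.2 (A large bounded rectangle).** *Let $L(x,y)=\langle f(x),g(y)\rangle$ with Borel $f,g$ taking values in $\mathbb R^d$, and suppose $P_0(|L|>t)\le\epsilon$. For every integer $\ell\ge1$ there are sets $A,B$ with*
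$$|L|\le dt\ \text{ on }A\times B,\qquad\gamma(A^c)+\gamma(B^c)\le\ell\epsilon+\frac d{\ell+1}.$$

*Proof.* Draw $y_1,\dots,y_\ell$ independently from $\gamma$. Let $A=\{x:\max_j|L(x,y_j)|\le t\}$. Let $B$ consist of the $y$ for which $g(y)=\sum_jc_jg(y_j)$ with $\sum_j|c_j|\le d$. The first bound is immediate, and $\mathbb E\gamma(A^c)\le\ell\epsilon$.

Among any $\ell+1$ vectors in $\mathbb R^d$, choose a maximum-volume basis of their span. By Cramer's rule, every other vector has coefficients of modulus at most $1$ in this basis. Exchangeability gives $\mathbb E\gamma(B^c)\le d/(\ell+1)$, so some draw satisfies the second bound. $\square$

**Clipping.** For $M\in[2,\infty]$, define $\chi=\chi_M$ by $\chi(0)=0$, with $\chi'=1$ on $[-2,M]$, $\chi'=0$ outside $[-3,M+1]$, and $\chi'$ linear in between. Thus $0\le\chi'\le1$ and $|\chi''|\le1$. Put $\psi(t)=2(e^{t/2}-1)$. Treating $|t|\le2$ and $|t|>2$ separately gives
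$$
\begin{gathered}
t-(t-M)_+\le\chi(t)\le\psi(t)=e^t-1-\tfrac14\psi(t)^2,\\
|\chi(t)|+\min(1,|t|)\le C|\psi(t)|,\qquad|\psi(t)-\chi(t)|\le C|\psi(t)|^{3/2}.
\end{gathered}\tag{6}
$$

## E. Exact optimality for weak features

In this appendix, $\lesssim$ and $O(\cdot)$ hide a factor $Ck^C$ with $C$ absolute. We assume $0<\rho\le ck^{-C'}$, with absolute constants chosen at the end. A quantity that is $\lesssim\rho^\theta$, for a fixed $\theta>0$, can therefore be taken smaller than any prescribed inverse polynomial in $k$.

Every kernel to which we apply Lemma D.1 is piecewise polynomial, with boundedly many pieces of bounded degree, in $O(k)$ functions of $x$ and $O(k)$ functions of $y$. By [19], its complexity is at most a constant times $k$.

For $\dim H=k$ and $\lambda=\rho/(1-\rho^2)$, the log-density of $Q_H$ relative to $P_0$ is
$$L_H=\lambda\langle\xi,\zeta\rangle-\tfrac{\rho\lambda}2(|\xi|^2+|\zeta|^2)+I_k.$$
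For each fixed real $a$, Gaussian integration gives $\mathbb E_0e^{aL_H}\le(1+C_a\rho)^k\le2$ for small $\rho$. Taylor's theorem and Hölder's inequality then give, for fixed $1\le r<r'$,
$$\|\psi(L_H)-\rho\langle\xi,\zeta\rangle\|_2\lesssim\rho^2,\qquad\|K\|_{L^r(Q_H)}\le2\|K\|_{r'},\qquad\|K\|_r\le2\|K\|_{L^{r'}(Q_H)}.\tag{7}$$
Let $\delta(H)=\|e^{L/2}-e^{L_H/2}\|_2^2$ be the squared Hellinger distance from the student to $Q_H$.

### E.1. Every competitive student is nearly linear

**Lemma E.1.** *If $\mathbb E_PL\ge I_k$, then $\delta(H)\lesssim\rho^{17/8}$ for some $k$-dimensional $H$.*

*Proof.* Take $\chi=\chi_\infty$. By (6) and Lemma D.1,
$$0\le\mathbb E_PL\le\mathbb E_P\chi(L)\le-\tfrac14\|\psi(L)\|_2^2+O(\rho\|\psi(L)\|_2).$$
Thus $\|\psi(L)\|_2\lesssim\rho$, and $P_0(|L|>\rho^{1/2})\lesssim\rho$. Lemma D.2, with $d=k+2$ and $\ell=\lceil\rho^{-1/2}\rceil$, gives a rectangle $R=A\times B$ such that
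$$\gamma(A^c)+\gamma(B^c)\lesssim\rho^{1/2},\qquad\sup_R|L|\lesssim\rho^{1/2}.$$

Put $\widetilde L=L\mathbf1_R=\chi(L)\mathbf1_R$. Hölder's inequality gives $\|\chi(L)\mathbf1_{R^c}\|_{4/3}\lesssim\rho^{9/8}$, so Lemma D.1 yields
$$\mathbb E_PL\le\mathbb E_0\chi(L)+(\mathbb E_P-\mathbb E_0)\widetilde L+O(\rho^{17/8}).\tag{8}$$
Using Taylor's theorem on $R$ and (6) outside it,
$$-\mathbb E_0\chi(L)=\mathbb E_0[e^L-1-\chi(L)]\ge\tfrac12\|\widetilde L\|_2^2+\tfrac14\|\psi(L)\mathbf1_{R^c}\|_2^2-O(\rho^{5/2}).\tag{9}$$

Center the rows and columns on $R$. This gives an orthogonal decomposition $\widetilde L=L^\circ+L^+$, where $L^\circ$ has zero row and column means and
$$L^+=(a_1(x)+b_1(y))\mathbf1_R,\qquad\|a_1\mathbf1_A\|_2+\|b_1\mathbf1_B\|_2\lesssim\rho.$$
Centering removes the separable terms of $L$, so $L^\circ$ has rank at most $k$.

Under $P$, a function of $x$ and a function of $y$ have correlation at most $\rho$ in modulus. Since $\mathbf1_A$ and $\mathbf1_B$ have standard deviation $\lesssim\rho^{1/4}$, we obtain $|(\mathbb E_P-\mathbb E_0)L^+|\lesssim\rho^{9/4}$.

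The matrix $N=\mathbb E_0[L^\circ xy^\top]$ has rank at most $k$. Expand the singular functions of $L^\circ$, which have mean zero, in Hermite polynomials. This gives
$$(\mathbb E_P-\mathbb E_0)L^\circ=\rho\operatorname{tr}N+O(\rho^3),\qquad\|L^\circ\|_2^2=\|N\|_F^2+\|L^\circ-x^\top Ny\|_2^2.$$
Choose a $k$-dimensional $H$ containing the range of $N$, with projector $\Pi$. Then
$$\rho\operatorname{tr}N-\tfrac12\|N\|_F^2=\tfrac12k\rho^2-\tfrac12\|N-\rho\Pi\|_F^2.$$
Substitute into (8) and (9), and use $I_k\ge k\rho^2/2$:
$$\|N-\rho\Pi\|_F^2+\|L^\circ-x^\top Ny\|_2^2+\|L^+\|_2^2+\|\psi(L)\mathbf1_{R^c}\|_2^2\lesssim\rho^{17/8}.$$
Also $\|\psi(L)\mathbf1_R-\widetilde L\|_2\lesssim\rho^{3/2}$. Hence $\|\psi(L)-\rho\langle\xi,\zeta\rangle\|_2^2\lesssim\rho^{17/8}$, and (7) finishes the proof. $\square$

### E.2. Every competitive student is exactly linear

**Proposition E.2.** *If $\mathbb E_PL\ge I_k$, then $L=L_H$ almost everywhere for some $k$-dimensional $H$.*

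*Proof.* By compactness, choose $H$ minimizing $\delta(H)$, and identify it with $\mathbb R^k$. Suppose $\delta=\delta(H)>0$. Put
$$Q=Q_H,\qquad D=L-L_H,\qquad\eta=\delta^{1/2}/\rho\lesssim\rho^{1/16}.$$
Then $\mathbb E_PD\ge0$, $\mathbb E_Qe^D=1$ and $\mathbb E_Q\psi(D)^2=4\delta$.

Take $\chi=\chi_M$ with $M=4\log(1/\delta)$. Since $(D-M)_+^2\le e^{D-M}$, Lemma D.1 gives $\mathbb E_P(D-M)_+\le2\delta^2$. By (6),
$$0\le\mathbb E_PD\le-\delta+2\delta^2+(\mathbb E_P-\mathbb E_Q)\chi(D).\tag{10}$$
We show that the last term is at most $O(\rho^{1/8}\delta)$, which is a contradiction.

**Step 1: a normal form.** We claim that $D=D_1+D_2+D_3$ with
$$D_1=a(x)+\langle F(x),\zeta\rangle,\qquad D_2=b(y)+\langle\xi,G(y)\rangle,\qquad D_3=\lambda^{-1}\langle F(x),G(y)\rangle,$$
where $\alpha=\min(1,|a|+|F|)$ and $\beta=\min(1,|b|+|G|)$ satisfy
$$\|\alpha\|_{1.98}+\|\beta\|_{1.98}\lesssim\delta^{1/2}.\tag{11}$$

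By (6) and (7), $\|\min(1,|D|)\|_{1.98}\lesssim\delta^{1/2}$. Draw independent Gaussian points $x_0,\dots,x_k,y_0,\dots,y_k$, with $H$-components $\xi_i,\zeta_j$. With positive probability, all of the following hold:

1. $|D(x_i,y_j)|\lesssim\delta^{1/2}$ for all $i,j$.
2. Each $\min(1,|D(x_i,\cdot)|)$ and $\min(1,|D(\cdot,y_j)|)$ has $L^{1.98}$ norm $\lesssim\delta^{1/2}$.
3. All $|\xi_i|,|\zeta_j|\lesssim1$, and the $k\times k$ matrices $[\xi_i-\xi_0]$ and $[\zeta_j-\zeta_0]$ have inverses of norm $\lesssim1$.

The inverse bounds hold because each column lies within $t$ of the span of the others with probability at most $t$. The other bounds follow from Markov's inequality. Fix such points.

For $1\le i,j\le k$, property 1 gives
$$\langle h(x_i)-h(x_0),u(y_j)-u(y_0)\rangle=\lambda\big(\langle\xi_i-\xi_0,\zeta_j-\zeta_0\rangle+O(\eta)\big).$$
This matrix is invertible by property 3, so the $u(y_j)$ are affinely independent. An affine change of $u$ and a translation of $h$, compensated so that $L$ is unchanged, arrange that $u(y_j)=\zeta_j$ for all $j$ and $h(x_0)=\lambda\xi_0$.

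Set $F=h-\lambda\xi$ and $G=\lambda(u-\zeta)$. The decomposition follows, and we normalize $a(x_0)=0$. Since $F(x_0)=0$ and $G(y_j)=0$, we have $b(y_j)=D(x_0,y_j)$ and
$$D(x,y_j)=a(x)+\langle F(x),\zeta_j\rangle+O(\delta^{1/2}).$$
Solving these equations gives $|a(x)|+|F(x)|\lesssim\delta^{1/2}+\sum_j|D(x,y_j)|$. In particular, $|a(x_i)|+|F(x_i)|\lesssim\delta^{1/2}$, so
$$D(x_i,y)=b(y)+\langle\xi_i+F(x_i)/\lambda,\,G(y)\rangle+O\big(\delta^{1/2}(1+|\zeta|)\big).$$
The perturbations $F(x_i)/\lambda$ are $O(\eta)$ and preserve property 3. Solving again gives $|b(y)|+|G(y)|\lesssim\delta^{1/2}(1+|\zeta|)+\sum_i|D(x_i,y)|$. Property 2 now proves (11).

**Step 2: the nonlinear remainder.** Let $A=\{\alpha<1\}$ and $B=\{\beta<1\}$. Define
$$\widetilde D_3=D_3\mathbf1_{A\times B},\qquad K=\chi(D)-\chi(D_1)-\chi(D_2)-\widetilde D_3.$$
We claim that
$$\|K\|_{1.01}\lesssim\delta\rho^{-1/4}.\tag{12}$$
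From (11) and $\alpha,\beta\le1$,
$$\gamma(A^c)+\gamma(B^c)\lesssim\delta^{0.99},\qquad\|\alpha^2\|_{1.02}+\|\beta^2\|_{1.02}\lesssim\delta^{0.97}.$$
Put $w=(1+|\xi|)(1+|\zeta|)$. Each fixed moment of $w$ is $\lesssim1$.

On $A\times B$, the bound $|\chi''|\le1$ gives
$$|K|\le|D_1D_2|+|D_3|(|D_1|+|D_2|+|D_3|)\le w\Big(\alpha\beta+\frac{\alpha^2\beta+\alpha\beta^2}\rho+\frac{\alpha^2\beta^2}{\rho^2}\Big).$$
Hölder's inequality, independence under $P_0$, and $\delta\lesssim\rho^2$ imply
$$\|K\mathbf1_{A\times B}\|_{1.01}\lesssim\delta+\delta^{1.47}/\rho+\delta^{1.94}/\rho^2\lesssim\delta\rho^{-0.12}.$$

Now let $y\notin B$, so that $|K|\le3(M+1)$, and put $\theta=\eta^{1/2}$. By (11), $\gamma(\alpha>\lambda\theta)\lesssim(\eta/\theta)^{1.98}\le\theta$. When $\alpha(x)\le\lambda\theta$, we have $|D_1|\le\theta(1+|\zeta|)$ and $|D_3|\le\theta|G|$. Since $\chi$ is nondecreasing and $1$-Lipschitz,
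$$|K|\le2\theta(1+|\zeta|)+\chi(D_2+\theta|G|)-\chi(D_2-\theta|G|).$$
For fixed $y$, $D_2$ is Gaussian with standard deviation $|G|$ under $P_0$. Its two shifts have total variation distance at most $\theta$, and the range of $\chi$ has length $M+3$. Hence
$$\mathbb E_0[|K|\mathbf1_{y\notin B}]\lesssim M\theta\,\mathbb E_0[(1+|\zeta|)\mathbf1_{y\notin B}]\lesssim M\theta\delta^{0.98}.$$
Interpolate with the uniform bound on $K$, and use $M\lesssim\delta^{-0.01}$:
$$\|K\mathbf1_{y\notin B}\|_{1.01}\lesssim\theta^{0.99}\delta^{0.96}=\delta\,\eta^{0.495}(\rho\eta)^{-0.08}\le\delta\rho^{-0.08}.$$
The region $x\notin A$ is symmetric, so (12) holds.

The pair $(x,\zeta)$ has the same law under $P$ and $Q$, and so does $(\xi,y)$. Therefore $\chi(D_1)$ and $\chi(D_2)$ cancel exactly in (10). By (7), (12) and Lemma D.1 with $r=1.005$,
$$(\mathbb E_P-\mathbb E_Q)\chi(D)=(\mathbb E_P-\mathbb E_Q)\widetilde D_3+O(\rho^{3/4}\delta).\tag{13}$$

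**Step 3: the bilinear term.** For scalar $f,g\in L^2(\gamma)$,
$$(\mathbb E_P-\mathbb E_Q)[f(x)g(y)]=\sum_\nu\rho^{|\nu|}\hat f_\nu\hat g_\nu,$$
where the sum is over Hermite indices involving a coordinate of $H^\perp$. For $|\nu|\ge2$ we have $\rho^{|\nu|}\le4\rho^22^{-|\nu|}$. By hypercontractivity, those terms contribute at most $4\rho^2\|f\|_{3/2}\|g\|_{3/2}$.

Apply this coordinatewise to $F\mathbf1_A$ and $G\mathbf1_B$. With $\mathbf F=\mathbb E[F\mathbf1_A\,x'^\top]$ and $\mathbf G=\mathbb E[G\mathbf1_B\,y'^\top]$, (11) gives
$$(\mathbb E_P-\mathbb E_Q)\widetilde D_3=\frac\rho\lambda\langle\mathbf F,\mathbf G\rangle+O(\rho\delta)\le\tfrac14\|\mathbf F+\mathbf G\|_F^2+O(\rho\delta).\tag{14}$$

**Step 4: minimality of $H$.** Let $\Omega:H^\perp\to H$ be linear with $\|\Omega\|_F=1$. Rotate $H$ so that the initial velocities of $\xi$ and $\zeta$ are $\Omega x'$ and $\Omega y'$. The derivative of $L_H$ is $\lambda\Gamma$, where
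$$\Gamma=\langle\Omega x',\zeta-\rho\xi\rangle+\langle\Omega y',\xi-\rho\zeta\rangle.$$
Square roots of nondegenerate Gaussian densities are $L^2$-differentiable in their parameters. Stationarity of $\delta(H)$ therefore gives $\mathbb E_Q[e^{D/2}\Gamma]=0$. Since $\mathbb E_Q\Gamma=0$, it follows that $\mathbb E_Q[\psi(D)\Gamma]=0$.

On the other hand, conditioning on $x$ in the first term and on $y$ in the second gives
$$\mathbb E_Q[(D_1\mathbf1_A+D_2\mathbf1_B)\Gamma]=(1-\rho^2)\langle\Omega,\mathbf F+\mathbf G\rangle.$$
Each fixed moment of $\Gamma$ is $\lesssim1$, independently of $m$. Taking the supremum over $\Omega$ yields
$$\|\mathbf F+\mathbf G\|_F\lesssim\|\psi(D)-D_1\mathbf1_A-D_2\mathbf1_B\|_{L^{1.005}(Q)}.$$
The function on the right equals
$$(\psi-\chi)(D)+K+\widetilde D_3+\big(\chi(D_1)-D_1\mathbf1_A\big)+\big(\chi(D_2)-D_2\mathbf1_B\big).$$
By (6), the first term has norm $\lesssim\delta^{3/4}$. By (7), (11) and (12), the next two have norm $\lesssim\delta/\rho$. The last two are bounded by $(w^2+M+1)\alpha^2$ and $(w^2+M+1)\beta^2$, so their norms are $\lesssim M\delta^{0.97}\lesssim\delta^{3/4}$. Thus
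$$\|\mathbf F+\mathbf G\|_F^2\lesssim\delta(\delta^{1/2}+\eta^2)\lesssim\rho^{1/8}\delta.$$
Together with (13) and (14), this contradicts (10) when $\rho\le ck^{-C'}$ for suitable absolute constants. Hence $\delta=0$. $\square$

*Proof of Theorem 3.1.* We have $\mathbb E_PL_H=I_k$ and $\rho(\sigma)\le\sigma$. So (4) and Proposition E.2 show that every $\sigma\in(0,c_0k^{-C_0})$ is good. If $s_k=0$, the inequality is trivial. Otherwise apply Lemma B.1 with such a $\sigma\in[s_{k+1},s_k]$, choosing $\sigma>s_{k+1}$ when there is a gap. $\square$

## F. Nonlinear codes

**Lemma F.1 (Width two).** *Every teacher with $d$ features has a width-two student with $\Delta\le Cd\log(2d)$, where $C$ is absolute. Its maps $h,u,b$ have polynomial growth, and $u,b$ are continuous almost everywhere.*

*Proof.* Let $\omega_1,\dots,\omega_d$ be $2$-adic integers with independent fair binary digits. Let $e_{ij}(y)$ be digit $j\ge0$ of $\lfloor y_i\rfloor+\omega_i$. Almost surely, adding any integer to $\omega_i$ changes only finitely many digits. We can therefore define
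$$\iota(y)=\sum_{j\ge0}\sum_{i=1}^d2^{dj+i-1}\big(e_{ij}(y)-e_{ij}(0)\big)\in\mathbb Z.$$
Distinct unit lattice cubes receive distinct values. Fixing all digits of index at least $j$ defines a *level-$j$ block*. These blocks form a grid of side $2^j$ with a uniform integer shift, and $\iota$ varies by less than $2^{dj}$ on each block.

Put $v=Sz$ and $\tau(z)^2=1+\mathbb E[(\iota(Y)-\iota(v))^2\mid Z=z]$. Take
$$u=(\iota,\iota^2),\qquad h=\tau(z)^{-2}\big(2\iota(v),-1\big),\qquad b=|y|^2/2.$$
The student's Lebesgue density is proportional to $\exp(-(\iota(y)-\iota(v))^2/\tau^2)$. Its normalizer is at most $\sum_{\ell\in\mathbb Z}e^{-\ell^2/\tau^2}\le3\tau$. The teacher's differential entropy is positive, so
$$\Delta\le1+\mathbb E\log(3\tau(Z)).$$

Call level $j$ *unsafe* for $v$ if $v$ is within $2^{j/2}$ of the boundary of its block. For fixed $v$, this has probability at most $3d\,2^{-j/2}$. Put $j_0=\lceil2\log_2d\rceil+10$, and let $J(v)$ be the least integer at least $j_0$ from which all levels are safe. Summing these probabilities gives $\mathbb E_\omega J(v)\le j_0+2$.

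At a safe level $j$, $Y$ leaves the block of $v$ with conditional probability at most $2d\,e^{-2^{j-1}}$. Therefore
$$\tau(z)^2\le1+4^{dJ(v)}+\sum_{j\ge j_0}4^{d(j+1)}\,2d\,e^{-2^{j-1}}\le2+4^{dJ(v)}.$$
It follows that $\mathbb E_\omega\Delta\le Cd\log(2d)$. Fix an $\omega$ satisfying this bound and $J(0)<\infty$. The origin and $y$ share a level-$j$ block whenever $j\ge J(0)$ and $2^{j/2}\ge|y|_\infty$. Hence $|\iota(y)|\le C_\omega(1+|y|)^{2d}$, which gives the growth bounds. $\square$

*Proof of Theorem 3.3.* Students for disjoint groups of coordinates can be multiplied, and their widths and excess risks add. For the first bound, represent coordinates $1,\dots,k-2$ exactly, apply Lemma F.1 to coordinates $k-1,k,k+1$, and predict the rest by their marginal law. For the second, divide the coordinates into $\lfloor k/2\rfloor$ groups of size at most $4m/k$ and apply Lemma F.1 to each. The last assertion follows from (1). $\square$

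## G. Local stability

*Proof of Proposition 3.4.* Standardize each token coordinate, and put $\rho_i=\rho(s_i)$ and $\lambda_i=\rho_i/(1-\rho_i^2)$. Let $P$ and $Q$ be the joint laws of the teacher and the spectral student, and let $\xi,\zeta$ denote the first $k$ coordinates. After rescaling $f$ and $g$, the perturbed student's log-density relative to $Q$ is
$$D=tD'+t^2\sum_{i\le k}\lambda_if_ig_i+a(x)+b(y),\qquad D'=\sum_{i\le k}\lambda_i(f_i\zeta_i+\xi_ig_i).$$
We may assume its risk is finite, so that $a$ and $b$ are integrable.

Put $f^\circ=f-\mathbb E[f\mid\xi]$, $g^\circ=g-\mathbb E[g\mid\zeta]$ and $e_i=\|f_i^\circ\|_2^2+\|g_i^\circ\|_2^2$. The discarded coordinates have maximal correlation $\rho_{k+1}$, so
$$\Delta-\Delta_{\rm lin}=-\mathbb E_PD\ge-\mathbb E_QD-\frac{t^2}2\rho_{k+1}\sum_i\lambda_ie_i.$$
Since $-\mathbb E_QD\ge0$, this settles the case where all $e_i$ vanish.

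Otherwise let $[\cdot]_R$ denote clipping to $[-R,R]$, and set
$$r=\sum_i\lambda_i\big(f_i^\circ[\zeta_i-\rho_i\xi_i]_R+g_i^\circ[\xi_i-\rho_i\zeta_i]_R\big).$$
This function is bounded, and $\mathbb E_Q[r\mid x]=\mathbb E_Q[r\mid y]=0$. Applying the Donsker–Varadhan inequality to the probability law $(1+tr)Q$ gives
$$-\mathbb E_QD\ge t^2\big(\mathbb E_Q[rD']-\tfrac12\mathbb E_Qr^2\big)-O_R(|t|^3),$$
uniformly in the bias. As $R\to\infty$, both expectations tend to $\sum_i\lambda_i^2(1-\rho_i^2)e_i=\sum_i\lambda_i\rho_ie_i$. Consequently
$$\Delta-\Delta_{\rm lin}\ge\frac{t^2}2\sum_{i\le k}\lambda_i(\rho_i-\rho_{k+1})e_i-o(t^2),$$
which is positive for small $t\ne0$. $\square$

## H. Finite vocabularies

*Proof of Theorem 4.1.* **Upper bounds.** Put $\Lambda_n(v)=\log\int e^{\langle v,t\rangle}d\mu_n$. By (3), $|\Lambda_n(v)|\le C(1+|v|^2)$, and $\Lambda_n\to|v|^2/2$ locally uniformly together with its gradient. At $v=Sz$, the teacher's divergence from $\mu_n$ is
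$$\langle v,\nabla\Lambda_n(v)\rangle-\Lambda_n(v)\in[0,\ \Lambda_n(2v)-2\Lambda_n(v)].$$
Its expectation therefore converges by dominated convergence.

Suppose $u,b$ are bounded and almost everywhere continuous, and $h$ is integrable. On the finite vocabulary, the student's log-density relative to $\mu_n$ is bounded by $C(1+|h(z)|)$. Dominated convergence shows that its excess risk tends to $\Delta(q)$.

For the spectral student and the students of Appendix F, replace $u,b$ by zero outside a ball of radius $R$. The expected logit converges as $R\to\infty$, and the normalizer increases by at most $\gamma(|y|>R)$. The truncated students thus have limiting excess risk at most $\Delta(q)$. This proves all the upper bounds.

**Lower bounds.** Take students $q_n$ whose excess risks tend, along a subsequence, to $\ell<\infty$. Let $D_n$ be the log-ratio of student to teacher, and $\Psi(v)=e^v-1-v$. Let $\nu_n$ be $\mu_n$ divided by the standard Gaussian density, so that $\nu_n$ tends vaguely to Lebesgue measure. The excess risk of $q_n$ is
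$$\int\Psi(D_n)\,p_n\,dz\,d\nu_n,$$
where $p_n$ converges locally uniformly to the joint Lebesgue density $p$ of the limiting teacher.

Fix $\epsilon>0$ and put $p_\epsilon=p\,e^{-\epsilon(|z|^2+|y|^2)}$. Since $\log p$ is quadratic, a smooth symmetric probability density $\vartheta$ with sufficiently small support satisfies $(\vartheta\otimes\vartheta)*p_\epsilon\le(1+\epsilon)p$. Let $\overline D_n(z,y)$ be the normalized average of $D_n(z',t)$ with weights $\vartheta(z-z')\vartheta(y-t)\,dz'\,\nu_n(dt)$. The total weight tends to $1$ locally in $C^1$.

Since $|v|\le\Psi(v)+1$, the $D_n$ are locally bounded in $L^1$. Hence on each compact set the $\overline D_n$ are eventually uniformly bounded and Lipschitz. A subsequence converges locally uniformly to some $\overline D$. Jensen's inequality on compact sets, followed by monotone convergence, gives
$$\int\Psi(\overline D)\,p_\epsilon\le(1+\epsilon)\ell.\tag{15}$$

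Averaging in each variable preserves the property of being a rank-$k$ kernel plus separable terms. Pointwise limits preserve it too, because it amounts to the vanishing of all $(k+1)$-minors of $K(z,y)-K(z,0)-K(0,y)+K(0,0)$. The average of $\langle Sz',t\rangle$ tends to $\langle Sz,y\rangle$. Thus
$$\overline D(z,y)+\langle Sz,y\rangle=\langle h(z),u(y)\rangle+a(z)+b(y)$$
for continuous $h,u,a,b$. If the encoders of the $q_n$ are affine, these second differences are linear in $z$, and $h$ can be taken linear.

After normalization and coordinate rescaling, $p_\epsilon$ is a teacher with singular values $s_i(\epsilon)\to s_i$, and $p_\epsilon e^{\overline D}$ is an unnormalized width-$k$ student for it. Normalizing that student minimizes the left side of (15) over $a(z)$. Hence the left side is at least $\int p_\epsilon$ times the normalized student's excess risk.

Apply (1) when the encoders are affine, or Theorem 3.1 when $s_{k+1}<c_0k^{-C_0}$, and let $\epsilon\to0$. In both cases $\ell\ge\Delta_{\rm lin}$. $\square$
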